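# The False–Accept Exponent of the Weakest Subscriber in Biometric Authentication Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In key–based biometric authentication, enrollment turns a signal of length $n$ into a secret key and a public helper message. A later reading is accepted if, together with the helper message, it reproduces the key. The false–reject (FR) and false–accept (FA) probabilities are usually averaged over the source. An imposter, however, can read the entire database and attack the weakest account, and each subscriber has to live with his/her own enrollment.

For every finite–alphabet memoryless source, we find the largest FA exponent that can be guaranteed, with high probability, to all of $e^{nK}$ independent subscribers, each of whom must also have a vanishing FR probability. The formula is single–letter, has a strong converse, and covers every positive helper rate and every rate of private randomness at the encoder. It is achieved by concealing each source type among quantized sequences of a second type.

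Unlike the average exponent, this exponent can depend on the amount of private randomness, and public randomness is no substitute. For an erasure channel, unlimited storage and large $K$, the Shannon entropy in the classical answer turns into a Rényi entropy if there is enough private randomness, and into the min–entropy if there is none. For small $K$, unlimited storage and a non–degenerate, strictly positive channel, the loss from having no private randomness is governed by one correlation coefficient.

## I. Introduction

We study the authentication system of Ignatenko and Willems [1]. At enrollment, an encoder observes a biometric signal $\mathbf X=(X_1,\ldots,X_n)$ and produces a secret key and a helper message. The helper message goes to a public database. A person who later claims this identity supplies a signal $\mathbf Y$, and is admitted if the decoder recovers the key from $\mathbf Y$ and the helper message.

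For a memoryless source $P_{XY}$, the best FA exponent compatible with a vanishing FR probability is $I(X;Y)$ [2]. Merhav [3], [4] analyzed both error exponents under random binning. In [4], he showed that their trade–off improves when the rates depend on the type $Q$ of $\mathbf X$. For a target FA exponent $E_0>D(Q\|P_X)$, his optimal key rate and helper rate are, respectively,
$$E_0-D(Q\|P_X)\qquad\text{and}\qquad \mathbf E_Q\ln\frac1{P_X(X)}-E_0 .$$

Thus, unusual subscribers receive short keys, and the size of the helper message can betray who they are. This does no harm on the average, but it is the imposter who decides which identity to claim. Among $e^{nK}$ subscribers, every type with $D(Q\|P_X)<K$ is likely to appear. If $P_X$ is non–uniform and $K$ is small, the longest helper message points to a key of rate only about $E_0-K$.

Is this loss inevitable? More generally, **which FA exponent can be guaranteed to every subscriber, if every subscriber must also be recognized reliably?** For finite–alphabet memoryless sources and independent subscribers, we obtain the following answers.

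1. Theorem 1 gives the exact exponent, over all encoders and decoders, as a function of $K$, the helper rate, and the rate $R_{\rm p}$ of the encoder's private randomness.
2. Suppose that the helper rate is unlimited, $K$ is large, and each symbol is erased with probability $1-\eta$. The classical exponent $\eta H(X)$ then becomes $\eta\min\{H_\infty(X)+R_{\rm p},\,H_{1/(1-\eta)}(X)\}$ (Theorem 2). Private randomness can therefore raise the exponent by an arbitrarily large factor.
3. Suppose that the helper rate is unlimited, $K$ is small, and the channel is strictly positive with distinct rows. Let $\kappa$ be the correlation coefficient between the rarity of a symbol and its distinctiveness at the channel output, both assumed non–constant. Doing without private randomness costs nothing if $\kappa>0$, and costs $\kappa^2K+o(K)$ otherwise (Theorem 3).

Our codes have exponentially small FR probabilities, but we do not determine the best FR exponent.

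Several earlier works are related. Differences between the error rates of individual users are familiar in practice [5], and attacks aimed at any member of a database are studied in [6]. The usual way to convert average security into security for most helper messages is Markov's inequality [7], which here gives up $K$ in the exponent. Fuller, Reyzin and Smith [8] introduced fuzzy min–entropy and approached it by a sketch that discloses the probability level of the secret. Woodage *et al.* [9] concealed this level by random padding. The idea of hiding the level is thus due to [9], and our limiting case of ample private randomness is a memoryless counterpart of those results. The main contribution here is to determine what can be hidden when private randomness is limited or absent. The cover must then be supplied by other source sequences, which need to be decodable themselves.

Section II sets the notation, and Section III defines the problem. Section IV states and proves the general formula. Section V examines the role of private randomness.

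## II. Notation Conventions

Random variables are written in capitals, their values in lower case, and vectors of length $n$ in bold face. Logarithms are natural, and $[t]_+=\max\{t,0\}$. We write $P=P_X$ and $V=P_{Y|X}$. The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $P$ has full support. For a distribution $Q$ on $\mathcal X$, let $H(Q)$ be its entropy, $QV$ the induced output distribution, and $I(Q)$ the mutual information across $V$. Also,
$$D(Q)=D(Q\|P),\qquad L(Q)=H(Q)+D(Q)=\mathbf E_Q\ln\frac1{P(X)} .$$
The largest value of $D(Q)$ is $K_{\max}=-\ln\min_xP(x)$. The Rényi entropy is $H_\alpha(X)=\frac1{1-\alpha}\ln\sum_xP(x)^\alpha$, and $H_\infty(X)=-\ln\max_xP(x)$.

Type classes are denoted by $\mathcal T(Q)$, conditional type classes by $\mathcal T(Q_{X|U}|\mathbf u)$, and empirical distributions by $\hat P$. We use the standard estimates of the method of types [10]. In Section IV, $o(1)$ terms vanish as $n\to\infty$, uniformly over types and over the rates $r,r'$ introduced below.

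## III. Problem Setting, Preliminaries and Objectives

### A. Problem Setting

The encoder observes $\mathbf X\sim P^n$ and an independent private variable $Z$, uniform on a set $\mathcal Z$ of size $\lfloor e^{nR_{\rm p}}\rfloor$. Neither the decoder nor the imposter sees $Z$. Deterministic encoders correspond to $R_{\rm p}=0$.

We call $\omega=(\mathbf x,z)$ an *enrollment*, and denote its distribution by $\mu$. Its type is that of $\mathbf x$. Let $\Omega_Q=\mathcal T(Q)\times\mathcal Z$, and let $\nu_Q$ be the uniform distribution on $\Omega_Q$.

A *system* consists of:

- a helper map $w=f(\omega)$ with at most $e^{nR_{\rm w}}$ values, whose level sets are called *bins*;
- a key map $s=g(\omega)$;
- a possibly stochastic decoder $\tilde P(s|\mathbf y,w)$, which may also output a void symbol that matches no key.

The legitimate reading is the output of $V^n$ fed by $\mathbf x$. Since a subscriber enrolls only once, we condition the FR probability on the enrollment:
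$$p_{\rm FR}(\omega)=1-\sum_{\mathbf y}V^n(\mathbf y|\mathbf x)\tilde P(g(\omega)|\mathbf y,f(\omega)).$$
An imposter who sees $w$ and forges the best reading succeeds with probability
$$p_{\rm FA}(w)=\max_{\mathbf y}\sum_s\mu(s|w)\tilde P(s|\mathbf y,w).$$
An enrollment is *$(\epsilon,E_0)$–good* if $p_{\rm FR}(\omega)\le\epsilon$ and $p_{\rm FA}(f(\omega))\le e^{-nE_0}$. Otherwise it is *bad*.

There are $N=\lceil e^{nK}\rceil$ subscribers, with independent enrollments $\omega_1,\ldots,\omega_N$. Given the database, an imposter who chooses which account to attack succeeds with probability $\max_jp_{\rm FA}(f(\omega_j))$.

### B. Preliminaries

For $X\sim Q$ and $r\ge0$, define
$$\phi_Q(r)=\max\{I(U;Y):\ U\to X\to Y,\ I(U;X)\le r\},\qquad \psi_Q(r)=r-\phi_Q(r).$$
It suffices to take $|\mathcal U|\le|\mathcal X|+1$, and $\phi_Q$ is concave and non–decreasing [10], [11]. Also, $0\le\phi_Q(r)\le r$, and $\phi_Q(r)=I(Q)$ for $r\ge H(Q)$. Hence $\phi_Q$ is 1–Lipschitz, and $\psi_Q$ is convex and non–decreasing with $\psi_Q(0)=0$. Both mutual informations are continuous in $Q$, uniformly over the test channel, so $\phi$ is jointly continuous in $(Q,r)$.

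The classical key capacity at helper rate $R_{\rm w}$ is $\max\{\phi_P(r):\psi_P(r)\le R_{\rm w}\}$ [1], [12].

We also need the blowing–up lemma [10, Chap. 5]. For every $\beta>0$, there are $l_n=o(n)$ and $\epsilon_n\to0$ such that $V^n(B|\mathbf x)\ge\beta$ implies $V^n(B^+|\mathbf x)\ge1-\epsilon_n$. Here $B^+$ is the Hamming $l_n$–neighborhood of $B$, whose size is at most $|B|e^{o(n)}$.

### C. Objectives

We seek the supremum of the exponents $E_0$ for which all $N$ enrollments can be made $(\epsilon,E_0)$–good, with $\epsilon\to0$ and with probability tending to one. We then ask how this supremum depends on $R_{\rm p}$.

## IV. The Optimal Exponent

Define
$$F(Q,r,Q',r')=\min\{r+D(Q)-D(Q'),\ r'\}-\max\{\psi_Q(r),\ \psi_{Q'}(r')\}.\tag{1}$$
Let $\Gamma(Q)$ be the maximum of $F$ over all distributions $Q'$ and all $r,r'$ such that
$$0\le r\le H(Q)+R_{\rm p},\qquad 0\le r'\le H(Q')+R_{\rm p},\qquad \psi_Q(r)\le R_{\rm w}.\tag{2}$$
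Finally, let
$$E^*(K,R_{\rm p},R_{\rm w})=\min_{\{Q:\ D(Q)\le K\}}\Gamma(Q).$$

**Theorem 1.** *Let $K>0$, $0\le R_{\rm p}<\infty$ and $0<R_{\rm w}\le\infty$.*

*(a) If $0<E_0<E^*(K,R_{\rm p},R_{\rm w})$, there are $\gamma>0$ and a sequence of systems for which all $N$ enrollments are $(e^{-n\gamma},E_0)$–good with probability tending to one. For large $n$, these systems have $p_{\rm FA}(w)\le e^{-nE_0}$ for every $w$, and if $K\ge K_{\max}$, every possible enrollment is good.*

*(b) If $E_0>E^*(K,R_{\rm p},R_{\rm w})$, then for every $\epsilon<1$ and every sequence of systems, the probability that all $N$ enrollments are $(\epsilon,E_0)$–good tends to zero.*

We discuss the theorem first and prove it afterwards.

**Guests and hosts.** To serve a *guest* type $Q$, divide $\Omega_Q$ into $e^{nr}$ cells, each with its own key. About $e^{n\phi_Q(r)}$ cells can be distinguished within one bin, so the guests need $e^{n\psi_Q(r)}$ bins.

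To make the guests harder to guess, add to each of these bins a fraction $e^{-nb}$ of a *host* type $Q'$, which is divided into $e^{nr'}$ cells. There are enough hosts if $b\ge\psi_Q(r)$, and they are decodable if $b\ge\psi_{Q'}(r')$. The posterior probability of a guest key then has exponent $r+D(Q)-D(Q')-b$, and that of a host key has exponent $r'-b$. This explains (1). Private randomness helps because it permits cells finer than a single source sequence.

**The classical limit.** Directly from (1),
$$F\le\phi_Q(r)+D(Q)-D(Q'),\qquad F\le\phi_{Q'}(r'),\qquad F\le r'-\psi_Q(r).\tag{3}$$
Also, $F(Q,r,Q,r)=\phi_Q(r)$. Thus $\Gamma(P)$ is the classical key capacity, regardless of $R_{\rm p}$. By the continuity shown below, $E^*$ tends to it as $K\to0$.

**Public randomness does not help.** Suppose that the system is selected by a public seed, either common or drawn separately for each subscriber. Given the seeds, the probability that all enrollments are good is at most the supremum of $[1-\mu(\text{bad})]^N$ over systems. So part (b) still applies. The converse for $R_{\rm p}=0$ therefore covers random binning, salted hashing and all other constructions with public coins.

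**Uniform keys.** Our construction has $\max_s\mu(s|w)\le e^{-nE_0}$ in every bin, except one reserved for refused enrollments. Hash the keys of each bin at random into $M=\lceil e^{nE_1}\rceil$ values, where $0<E_1<E_0$. The Chernoff bound and the union bound give $\mu(s|w)=(1+o(1))/M$, simultaneously for all hashed keys in all these bins. Hence every subscriber can also be given an almost perfectly secret key at any rate below $E^*$.

Both parts of the proof use the continuity of $\Gamma$ in $(Q,R_{\rm w})$. We may take $R_{\rm w}$ finite, because the helper constraint is vacuous when $R_{\rm w}\ge\ln|\mathcal X|+R_{\rm p}$. Upper semicontinuity follows from compactness. For lower semicontinuity, replace an optimal $r$ by $(1-\theta)r$, with small $\theta>0$. By convexity, the last constraint in (2) becomes strict. After truncation at $H(Q)+R_{\rm p}$, this choice remains feasible under small changes of $(Q,R_{\rm w})$.

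Every $Q$ with $D(Q)=K$ is a limit of distributions with $D<K$, obtained by mixing it with $P$. It follows that $E^*$ is continuous in $K>0$ and $R_{\rm w}>0$.

### A. The Direct Part

We begin with a pattern for one bin and one type.

**Lemma 1.** *For every $\delta>0$, there is $\gamma>0$ such that the following holds for large $n$. For every type $Q$ and $r\in[0,H(Q)+R_{\rm p}]$, there are disjoint sets $A_i\subseteq\Omega_Q$ and disjoint sets $B_i\subseteq\mathcal Y^n$ such that:*

*(i) $\nu_Q(A_i)\le e^{-n(r-\delta)}$ for all $i$, and $\nu_Q(\bigcup_iA_i)\ge e^{-n[\psi_Q(r)+\delta]}$;*

*(ii) $V^n(B_i|\mathbf x)\ge1-e^{-n\gamma}$ for all $(\mathbf x,z)\in A_i$;*

*(iii) if $\phi_Q(r)\ge\delta$, and $\pi$ is a uniformly random permutation of the coordinates, then $\Pr\{\mathbf y\in\pi(\bigcup_iB_i)\}\le e^{-n\gamma}$ for every $\mathbf y$.*

*Proof of Lemma 1.* Write $\phi=\phi_Q(r)$. Round an optimal test channel to a joint type $Q_{UX}$ with $X$–marginal $Q$. Then $I(U;X)\le r+o(1)$ and $I(U;Y)=\phi+o(1)$.

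For $\mathbf u\in\mathcal T(Q_U)$, the set $\mathcal T(Q_{X|U}|\mathbf u)\times\mathcal Z$ has $\nu_Q$–measure at least $e^{-n[r+o(1)]}$. A single enrollment has measure at most $e^{-n[r-o(1)]}$, since $r\le H(Q)+R_{\rm p}$. We can therefore choose a subset $A(\mathbf u)$ of this set with measure $e^{-n[r+o(1)]}$, the same for all $\mathbf u$. Let
$$B(\mathbf u)=\{\mathbf y:\ \|\hat P_{\mathbf u\mathbf y}-Q_{UY}\|_1\le\tau\},$$
where $Q_{UY}$ is induced by $Q_{UX}$ and $V$. For a sufficiently small $\tau=\tau(\delta)$, and $\mathbf U$ uniform on $\mathcal T(Q_U)$, the method of types gives
$$\Pr\{\mathbf y\in B(\mathbf U)\}\le e^{-n(\phi-\delta/4)}\quad\text{for every }\mathbf y.\tag{4}$$
By Hoeffding's inequality, $V^n(B(\mathbf u)|\mathbf x)\ge1-e^{-n\gamma_1}$ on $A(\mathbf u)$, for some $\gamma_1=\gamma_1(\tau)>0$.

Draw $m=\lceil e^{n(\phi-\delta/2)}\rceil$ independent copies $\mathbf U_i$ of $\mathbf U$, and put $B_i=B(\mathbf U_i)\setminus\bigcup_{j\ne i}B(\mathbf U_j)$. Average the error probability $1-V^n(B_i|\mathbf x)$ over all pairs $(i,\omega)$ with $\omega\in A(\mathbf U_i)$. By (4), the expectation of this average is at most $\lambda=e^{-n\gamma_1}+e^{-n\delta/4}$.

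Fix a realization with average at most $\lambda$. Let $A_i$ consist of the members of $A(\mathbf u_i)$ whose error probability is at most $2\lambda$. This gives (ii). The $A_i$ are disjoint, because the $B_i$ are disjoint and $2\lambda<1/2$. At least half of the pairs are retained, which gives (i).

Finally, $\pi B(\mathbf u_i)=B(\pi\mathbf u_i)$. By (4), the probability in (iii) is at most $me^{-n(\phi-\delta/4)}\le2e^{-n\delta/4}$. $\Box$

*Proof of Theorem 1(a).* We cover each type by randomly permuted patterns, an idea due to Ahlswede [13]. Here, every guest must in addition land in a bin that has enough hosts of its own.

*Parameters.* Choose $0<\delta<R_{\rm w}/3$ such that $E^*(K+\delta,R_{\rm p},R_{\rm w}-3\delta)>E_0+6\delta$. For each type $Q$ with $D(Q)\le K+\delta$, take $(r,Q',r')$ attaining $\Gamma(Q)$ at helper rate $R_{\rm w}-3\delta$. Round $Q'$ to a type, and truncate $r'$ if necessary. For large $n$, we still have $F\ge E_0+5\delta$. Set
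$$b=\max\{\psi_Q(r),\psi_{Q'}(r')\}+3\delta,$$
so that
$$\min\{r+D(Q)-D(Q'),\,r'\}\ge b+E_0+2\delta.\tag{5}$$

Lemma 1 provides a guest pattern $\{A_i,B_i\}$ for $(Q,r)$ and a host pattern $\{A'_i,B'_i\}$ for $(Q',r')$. By (3), $\phi_{Q'}(r')\ge\delta$, so the host pattern has property (iii). Its total measure is at least $e^{-nb}$, and by (5), each $A'_i$ has measure at most $e^{-nb}$. Delete pairs $(A'_i,B'_i)$ until
$$e^{-nb}\le\nu_{Q'}\Big(\bigcup_iA'_i\Big)\le2e^{-nb}.\tag{6}$$

*Bins.* Allocate $\lceil e^{n[\psi_Q(r)+2\delta]}\rceil$ bins to $Q$, and build the bins of all types one after the other. Consider the group generated by coordinate permutations and cyclic shifts of $\mathcal Z$. It acts transitively on each $\Omega_Q$. It also acts on $\mathcal Y^n$, through the permutation, and preserves $V^n$.

For each bin, move the guest pattern and the host pattern by fresh, independent, uniformly random group elements $\sigma$ and $\sigma'$, respectively. The decoder of this bin outputs the key $(\text{host},i)$ if $\mathbf y\in\sigma'B'_i$. Failing that, it outputs $(\text{guest},i)$ if $\mathbf y\in\sigma B_i$. Otherwise, it outputs the void symbol.

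The *hosts* of a bin are the members of $\bigcup_i\sigma'A'_i$ that do not belong to the moved host pattern of any earlier bin. Call the bin *open* if its hosts form at least half of $\bigcup_i\sigma'A'_i$.

By (6) and the choice of $b$, all the host patterns together occupy at most a fraction $4(n+1)^{|\mathcal X|}e^{-n\delta}$ of any $\Omega_{Q'}$. By transitivity and Markov's inequality, each bin is therefore open with probability $1-o(1)$, whatever happened earlier.

*Every guest finds a bin.* Say that a bin allocated to $Q$ *admits* $\omega=(\mathbf x,z)\in\Omega_Q$ if
$$\omega\in\bigcup_i\sigma A_i,\qquad\text{the bin is open},\qquad V^n\Big(\bigcup_i\sigma'B'_i\,\Big|\,\mathbf x\Big)\le e^{-n\gamma/2}.$$
Condition on the earlier bins. The first event depends only on $\sigma$, and has probability at least $e^{-n[\psi_Q(r)+\delta]}$. The other two depend only on $\sigma'$, and each has probability $1-o(1)$. For the third, this follows from (iii) and Markov's inequality.

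Hence the probability that no bin admits $\omega$ is at most $\exp\{-\frac12e^{n\delta}\}$. There are only exponentially many enrollments. We can thus fix a realization in which every enrollment with $D(Q)\le K+\delta$ is admitted by some bin.

*The encoder.* Send each host of an open bin to that bin, with its host key. This is unambiguous, since different bins have disjoint sets of hosts. Send every other enrollment with $D(Q)\le K+\delta$ to the first bin that admits it, with its guest key. Send all remaining enrollments to one refusal bin, whose decoder always outputs the void symbol. The number of bins is at most $1+2(n+1)^{|\mathcal X|}e^{n(R_{\rm w}-\delta)}\le e^{nR_{\rm w}}$.

*Performance.* Outside the refusal bin, $p_{\rm FR}\le e^{-n\gamma}+e^{-n\gamma/2}$. The hosts alone give an open bin a probability of at least
$$\tfrac12e^{-nb}\mu(\Omega_{Q'})=e^{-n[b+D(Q')+o(1)]}.$$
Each key in the bin is used only by members of a single set $\sigma A_i$ or $\sigma'A'_i$. By (i) and (5),
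$$\mu(s,w)\le e^{-n[\min\{D(Q)+r,\ D(Q')+r'\}-\delta]}\le e^{-n[b+D(Q')+E_0+\delta]}.$$
Therefore $p_{\rm FA}(w)\le\max_s\mu(s|w)\le e^{-nE_0}$ for large $n$. In the refusal bin, $p_{\rm FA}=0$.

The probability that some subscriber is refused is at most $N(n+1)^{|\mathcal X|}e^{-n(K+\delta)}\to0$. If $K\ge K_{\max}$, nobody is refused. Decreasing $\gamma$ completes the proof. $\Box$

### B. The Converse Part

The next lemma is the standard image–size bound [10, Chap. 15]. We include its short proof.

**Lemma 2.** *Fix $\beta>0$. Let $A\subseteq\mathcal T(Q)$ satisfy $|A|\ge e^{n[H(Q)-r]}$, and let $V^n(B|\mathbf x)\ge\beta$ for all $\mathbf x\in A$. Then $|B|\ge e^{n[H(QV)-\phi_Q(r)-o(1)]}$, uniformly in $A$ and $B$.*

*Proof of Lemma 2.* Let $\mathbf X$ be uniform on $A$. By the blowing–up lemma, $\mathbf Y\in B^+$ with probability $1-o(1)$, so $H(\mathbf Y)\le\ln|B|+o(n)$.

Let $T$ be independent and uniform on $\{1,\ldots,n\}$, and put $U=(T,X^{T-1})$. Then $X_T\sim Q$, $U\to X_T\to Y_T$, and $I(U;X_T)=H(Q)-\frac1n\ln|A|\le r$. Consequently,
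$$H(\mathbf Y)\ge\sum_iH(Y_i|X^{i-1})=nH(Y_T|U)\ge n[H(QV)-\phi_Q(r)].\qquad\Box$$

*Proof of Theorem 1(b).* Suppose that, along a subsequence, all $N$ enrollments are good with probability at least $c>0$. Then
$$\mu(\text{bad})\le e^{-nK}\ln(1/c).\tag{7}$$
We show that $E_0\le E^*$.

*Cells.* A *cell* is a non–empty set consisting of all good enrollments with a given helper message, key and type. For a cell $A$ of type $Q$, define $r(A)$ by $\mu(A)=e^{-n[D(Q)+r(A)]}$. Equivalently,
$$|A|=|\mathcal Z|\,e^{n[H(Q)-r(A)]}.$$
Thus $0\le r(A)\le H(Q)+R_{\rm p}$, and $A$ involves at least $e^{n[H(Q)-r(A)]}$ distinct source sequences. The *class* of $A$ is $(Q,r)$, where $r=\lfloor nr(A)\rfloor/n$. The number $m_n$ of possible classes is polynomial in $n$. Cells obey two restrictions.

First, if a cell $A$ has key $s$ and lies in bin $w$, then some $\mathbf y$ has $\tilde P(s|\mathbf y,w)\ge1-\epsilon$. The imposter may present this $\mathbf y$, so
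$$(1-\epsilon)\mu(A)\le e^{-nE_0}\mu(w).\tag{8}$$

Second,
$$\text{a bin contains at most }e^{n[\phi_Q(r)+o(1)]}\text{ cells of class }(Q,r).\tag{9}$$
To see this, let $\beta=(1-\epsilon)/3$ and $\mathcal G=\{\mathbf y:\|\hat P_{\mathbf y}-QV\|_1\le n^{-1/3}\}$. Then $|\mathcal G|\le e^{n[H(QV)+o(1)]}$, and $V^n(\mathcal G|\mathbf x)=1-o(1)$ on $\mathcal T(Q)$. For a cell with key $s$, put
$$B_s=\{\mathbf y\in\mathcal G:\ \tilde P(s|\mathbf y,w)\ge\beta\}.$$
Every member of the cell satisfies $3\beta\le\beta+V^n(B_s|\mathbf x)+o(1)$. Lemma 2 therefore gives $|B_s|\ge e^{n[H(QV)-\phi_Q(r)-o(1)]}$. The cells in question have distinct keys, and each $\mathbf y$ belongs to at most $1/\beta$ of the sets $B_s$. This proves (9).

*Identifying the hosts.* Fix $Q_0$ with $D(Q_0)<K$, and types $Q=Q_n\to Q_0$. Call a bin *sound* if good enrollments carry at least half of its probability. The other bins have total probability at most $2\mu(\text{bad})$. By (7), the cells of type $Q$ in sound bins have total probability at least
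$$\mu(\Omega_Q)-3\mu(\text{bad})=e^{-n[D(Q)+o(1)]}.$$

For each sound bin $w$, designate as its *host class* a class whose cells in $w$ have total probability at least $\mu(w)/(2m_n)$. There are at most $m_n^2$ pairs of classes. Hence there are classes $(Q,r)$ and $(Q',r')$, and a family $\mathcal B$ of sound bins, such that:

- each bin of $\mathcal B$ has host class $(Q',r')$ and contains a cell of class $(Q,r)$;
- the cells of class $(Q,r)$ in these bins have total probability at least $e^{-n[D(Q)+o(1)]}$.

*Counting.* The second property requires at least $e^{n[r-o(1)]}$ cells. By (9),
$$|\mathcal B|\ge e^{n[\psi_Q(r)-o(1)]}.\tag{10}$$
In particular, $\psi_Q(r)\le R_{\rm w}+o(1)$.

Let $w_0$ be the least probable bin of $\mathcal B$, and define $b$ by $\mu(w_0)=e^{-n[D(Q')+b]}$. All the bins of $\mathcal B$ draw their hosts from $\Omega_{Q'}$, so
$$|\mathcal B|\,\mu(w_0)\le2m_ne^{-nD(Q')}.$$
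With (10), this gives $b\ge\psi_Q(r)-o(1)$. Applying (9) to the host class of $w_0$ yields
$$\mu(w_0)\le2m_n\,e^{n[\phi_{Q'}(r')+o(1)]}\,e^{-n[D(Q')+r']},$$
that is, $b\ge\psi_{Q'}(r')-o(1)$.

The bin $w_0$ contains a cell of each of the two classes. Applying (8) to both, we obtain
$$E_0\le\min\{r+D(Q)-D(Q'),\,r'\}-b+o(1)\le F(Q,r,Q',r')+o(1).\tag{11}$$
The constraints (2) hold with $R_{\rm w}+o(1)$ in place of $R_{\rm w}$. By continuity, $E_0\le\Gamma(Q_0)$ whenever $D(Q_0)<K$, and hence also when $D(Q_0)=K$. $\Box$

## V. The Role of Private Randomness

In this section, $R_{\rm w}=\infty$, and we write $E^*(K,R_{\rm p})$. Let
$$J(K)=\min_{\{Q:\ D(Q)\le K\}}[D(Q)+I(Q)].$$
The choice $Q'=Q$, $r=r'=H(Q)$, together with (3), gives $I(Q)\le\Gamma(Q)\le I(Q)+D(Q)$. Therefore,
$$J(K)-K\ \le\ \min_{\{Q:\ D(Q)\le K\}}I(Q)\ \le\ E^*(K,R_{\rm p})\ \le\ J(K).\tag{12}$$

The upper bound is attained when $R_{\rm p}\ge\ln|\mathcal X|$. Indeed, take $Q'=P$, $r=I(Q)+\ln|\mathcal X|$ and $r'=I(P)+\ln|\mathcal X|$. Then $F=\min\{I(Q)+D(Q),I(P)\}\ge J(K)$.

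At the other extreme, if the helper message determines the type, then $Q'=Q$ in (11). Such systems cannot exceed the second term of (12), which vanishes for $K\ge H_\infty(X)$.

There is one more useful upper bound. Let $\eta\le1$ be the contraction coefficient of $V$, that is, the least constant such that $\phi_Q(r)\le\eta r$ for all $Q$ and $r$. Then $F\le\min\{L(Q)+R_{\rm p},\,r'\}-(1-\eta)r'$. Bounding the minimum by the average with weights $\eta$ and $1-\eta$ gives
$$\Gamma(Q)\le\eta\,[L(Q)+R_{\rm p}].\tag{13}$$

### A. Erasure Channels

**Theorem 2.** *Let $Y=X$ with probability $\eta\in(0,1)$, independently of $X$, and let $Y$ be an erasure otherwise. For $R_{\rm w}=\infty$,*
$$E^*(K,R_{\rm p})=\min_{\{Q:\ D(Q)\le K\}}\min\{D(Q)+\eta H(Q),\ \eta[L(Q)+R_{\rm p}]\}.\tag{14}$$
*In particular, for $K\ge K_{\max}$,*
$$E^*(K,R_{\rm p})=\eta\min\{H_{1/(1-\eta)}(X),\ H_\infty(X)+R_{\rm p}\}.\tag{15}$$

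In (15), each nat of private randomness adds $\eta$ nats to the exponent, until $R_{\rm p}$ reaches $H_{1/(1-\eta)}(X)-H_\infty(X)$. For a binary source with $P(1)\to0$, the ratio between the two extreme exponents tends to $1/\eta$, which can be arbitrarily large.

**Quantization can be essential.** Suppose that $R_{\rm p}=0$ and that $(s,w)$ determines $\mathbf x$, as in Slepian–Wolf coding. Every cell is then a singleton, so $r=H(Q)$ and $r'=H(Q')$ in (11), up to $1/n$. Hence $E_0\le L(Q)-L(Q')+I(Q')+o(1)$. For the erasure channel with $K\ge K_{\max}$, minimizing over $Q$ and maximizing over $Q'$ gives
$$E_0\le H_\infty(X)+\eta\ln\sum_xP(x)^{1/\eta}.$$
This can be far below (15), although storage is unlimited.

**Example.** For $P=(0.9,0.1)$ and $\eta=1/2$, the exponents, in nats, are as follows. The last three rows refer to $K\ge K_{\max}$.

| Requirement and class of systems | FA exponent |
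|---|---|
| Average over the source | $0.163$ |
| Every subscriber, ample private randomness | $0.099$ |
| Every subscriber, no private randomness | $0.053$ |
| Every subscriber, no private randomness, $(s,w)$ determines $\mathbf x$ | at most $0.0062$ |

*Proof of Theorem 2.* Here $I(U;Y)=\eta I(U;X)$, so $\phi_Q(r)=\eta\min\{r,H(Q)\}$. The upper bound in (14) follows from (12) and (13).

For the lower bound, write the right side of (14) as $\eta c$. Taking $Q=P$ shows that $c\le H(P)$. Given $Q$ with $D(Q)\le K$, choose
$$Q'=P,\qquad r'=c,\qquad r=[c-D(Q)]_+ .$$
This is feasible, since $c\le L(Q)+R_{\rm p}$. Because $\eta c\le D(Q)+\eta H(Q)$,
$$\psi_Q(r)=\max\{(1-\eta)r,\ r-\eta H(Q)\}\le(1-\eta)c=\psi_P(c).$$
Thus $F=\eta c$, which proves (14).

Eq. (15) follows from $\min_QL(Q)=H_\infty(X)$ and
$$\min_Q[D(Q)+\eta H(Q)]=-(1-\eta)\ln\sum_xP(x)^{1/(1-\eta)}=\eta H_{1/(1-\eta)}(X).\qquad\Box$$

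### B. Small Population Exponents

By (12), the lack of private randomness costs between $0$ and $K$. To locate this cost for small $K$, define the *rarity* and the *distinctiveness* of a symbol by
$$a(x)=\ln\frac1{P(x)},\qquad v(x)=D(V(\cdot|x)\|PV).$$

**Theorem 3.** *Let $R_{\rm w}=\infty$. Assume that $V$ has strictly positive entries and distinct rows, and that neither $a$ nor $v$ is constant. Let $\kappa$ be the correlation coefficient of $a(X)$ and $v(X)$ under $P$.*

*(a) If $\kappa>0$, then $E^*(K,0)=J(K)$ for all sufficiently small $K$.*

*(b) If $\kappa\le0$, then $E^*(K,0)=J(K)-\kappa^2K+o(K)$ as $K\to0$.*

The sign of $\kappa$ matters for the following reason. If $\kappa>0$, the sequences that are hardest to recognize are individually more probable than typical ones. Typical sequences can then be merged into cells of matching probability. If $\kappa<0$, typical sequences would have to be split, which a deterministic encoder cannot do. It must use atypical hosts instead, and the FA probability grows by a factor of about $N^{\kappa^2}$.

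For binary inputs, $\kappa=\pm1$. The negative sign occurs when $P(0)$ lies strictly between $1/2$ and its capacity–achieving value.

**Example.** The binary source of [4] has $P=(0.4,0.6)$, $V(1|0)=0.2$ and $V(0|1)=0.1$. Here $\kappa=1$, so private randomness is useless for small $K$. The contraction coefficient equals the largest squared correlation between $X$ and $Y$ over input distributions [14], which is $1/2$. For $K\ge K_{\max}$, (13) gives $E^*(K,0)\le\frac12\ln(1/0.6)<0.256$, whereas $J(K)\approx0.262$. So for this source, private randomness becomes useful once the population is large enough.

*Proof of Theorem 3.* We first examine the cost of slight quantization. For $0\le t\le H(Q)$, let
$$\ell_Q(t)=I(Q)-\phi_Q(H(Q)-t)=\min\{I(X;Y|U):\ H(X|U)\ge t\}.$$

Let $U=X$ with probability $1-\theta$, and otherwise let $U$ be an independent copy of $X\sim P$. Then $H(X|U)$ is of order $\theta\ln(1/\theta)$. Since $V$ is positive, $I(X;Y|U)\le\mathbf E\,D(V(\cdot|X)\|V(\cdot|U))=O(\theta)$. Hence
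$$\ell_P(t)=o(t)\quad\text{as }t\to0.\tag{16}$$

In the other direction, Pinsker's inequality and the distinctness of the rows give, for some $c>0$ and every input distribution $q$,
$$I(q)\ge\tfrac18\sum_{x,x'}q(x)q(x')\|V(\cdot|x)-V(\cdot|x')\|_1^2\ge c\,[1-\max_xq(x)].$$
So $X$ can be guessed from $U$ with error probability at most $I(X;Y|U)/c$. By Fano's inequality, uniformly in $Q$,
$$\ell_Q(t)\le K\ \Longrightarrow\ t=O(K\ln(1/K))=o(\sqrt K).\tag{17}$$

*The critical types.* Use the norm and inner product of $L^2(P)$, and let $\bar a,\bar v$ be the centered versions of $a,v$. Write $Q=P\cdot(1+\sqrt{2K}\,\xi)$. If $D(Q)\le K$, then $\xi$ is bounded, by Pinsker's inequality. Uniformly over bounded $\xi$, as $K\to0$,
$$\begin{aligned}D(Q)&=K\|\xi\|^2+o(K),\\ I(Q)&=I(P)+\sqrt{2K}\,\langle\xi,\bar v\rangle+O(K),\\ L(Q)&=H(P)+\sqrt{2K}\,\langle\xi,\bar a\rangle .\end{aligned}$$
It follows that
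$$J(K)=I(P)-\sqrt{2K}\,[\|\bar v\|+o(1)].\tag{18}$$

Call $Q$ *critical* if $D(Q)\le K$ and $I(Q)\le J(K)$. Any minimizer in the definition of $J(K)$ is critical. Every non–critical $Q$ with $D(Q)\le K$ has $\Gamma(Q)\ge I(Q)>J(K)$, and may be ignored.

For critical $Q$, we have $\|\xi\|\le1+o(1)$ and $\langle\xi,\bar v\rangle\le-\|\bar v\|+o(1)$. Thus $\xi\to-\bar v/\|\bar v\|$ uniformly, and
$$L(Q)=H(P)-\sqrt{2K}\,[\kappa\|\bar a\|+o(1)].\tag{19}$$

*Part (a).* For critical $Q$, the number $t=H(P)-L(Q)$ is positive and of order $\sqrt K$. Take $Q'=P$, $r=H(Q)$ and $r'=L(Q)$. Then
$$F=\min\{D(Q)+I(Q),\ I(P)-\ell_P(t)\}.$$
By (16) and (18), this is at least $J(K)$ for small $K$. Together with (12), this proves (a).

*Part (b), lower bound.* If $\kappa=-1$, use (12). Otherwise, for critical $Q$, let $Q'$ correspond to the projection $\xi'=\langle\xi,\bar a\rangle\bar a/\|\bar a\|^2$. Then $L(Q')=L(Q)$, $D(Q')=\kappa^2K+o(K)$, and for small $K$,
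$$I(Q')=I(P)-\sqrt{2K}\,[\kappa^2\|\bar v\|+o(1)]>J(K).$$
With $r=H(Q)$ and $r'=H(Q')$, we get
$$F=\min\{I(Q)+D(Q)-D(Q'),\ I(Q')\}\ge J(K)-\kappa^2K-o(K).$$

*Part (b), upper bound.* Let $Q$ attain $J(K)$, let $(r,Q',r')$ attain $\Gamma(Q)$, and put $t=H(Q)-r\ge0$. The first inequality in (3) gives
$$J(K)-K\le I(Q)\le\Gamma(Q)\le J(K)-\ell_Q(t)-D(Q').\tag{20}$$
Hence $D(Q')\le K$ and, by (17), $t=o(\sqrt K)$. The third inequality in (3) gives
$$I(Q)\le\Gamma(Q)\le H(Q')-H(Q)+t+I(Q),$$
so that $L(Q')\ge L(Q)-t-K$.

By (19), the perturbation $\xi'$ associated with $Q'$ therefore satisfies $\langle\xi',\bar a\rangle\ge|\kappa|\,\|\bar a\|-o(1)$. By the Cauchy–Schwarz inequality, $D(Q')\ge\kappa^2K-o(K)$. Substituting this into (20) completes the proof. $\Box$
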